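\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}

\title{Finitely Many Occupation Moments Determine Non-Closed Trajectories of Polynomial Systems up to Time Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The occupation kernel method identifies a dynamical system from integrals of test functions along a trajectory. This manuscript proves that a fixed finite set of such integrals suffices for all time horizons, provided that the full state is observed and the endpoints are distinct. Among trajectories of polynomial vector fields of degree at most $d$ on $\R^n$, each one with distinct endpoints is determined, up to time reversal, by the moments of its occupation measure of order at most $10(4n^2d)^{n+1}$. No genericity or ergodicity is assumed. For every finite real analytic basis on a ball, a finite family of test functions is constructed that is also stable. If the parameters are bounded, the endpoints are separated, and the initial segment excites the basis, then the parameters are recovered with a Lipschitz constant independent of the horizon. When the endpoints are unknown, the same holds up to sign. For polynomial systems in this class, the minimax error from $m$ unordered samples, taken at hidden uniform times in a known interval $[0,T]$ under Gaussian noise of known variance, has order $\min\{1,T/\sqrt m\}$. Finite determinacy also holds for superpositions of a bounded number of polynomial trajectories whose union contains no closed analytic curve.
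\end{abstract}

\section{Introduction}

Suppose that the dynamics of $\dot x=f(x)$, $x\in\R^n$, are an unknown linear combination of known basis functions, and that one trajectory $\gamma:[0,T]\to\R^n$ has been observed. The occupation kernel method of Rosenfeld, Russo, Kamalapurkar, and Johnson \cite{RRKJ} estimates the coefficients from the linear constraints
\begin{equation}\label{eq:liouville}
\int_0^T\nabla g(\gamma(t))\cdot f(\gamma(t))\,dt=g(\gamma(T))-g(\gamma(0)),
\end{equation}
one for each test function $g$. Like integral concurrent learning \cite{PKD} and weak SINDy \cite{MB}, it avoids the state derivatives required in \cite{BPK}. Its distinguishing feature is that $g$ depends on the state alone. The left side of \eqref{eq:liouville} therefore sees only the occupation measure of $\gamma$, which records the time spent in each region and forgets the order of the visits.

How much of the system survives in finitely many of these integrals? In \cite[Section 6.1]{RRKJ} the constraints form an infinite matrix, to be truncated once it reaches full rank. Whether and when this happens is left open, the streaming algorithm of \cite[Section 9]{RRKJ} assumes full rank, and poor conditioning is reported. Long trajectories are the main difficulty. They may return close to their own past, so that the contributions of different passes nearly cancel, and they may depend on the parameters with exponential sensitivity. Moreover, their normalized occupation measures accumulate on invariant measures, which in general do not determine the dynamics \cite{BMY}.

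Recent results on identification from one trajectory use the time-ordered data \cite{BHOT,SZ}. For the occupation kernel constraints, \cite{PR} obtains uniqueness in one variable from the infinite family of polynomial test functions. Measure-valued data identify a system when delay coordinates \cite{BMY} or several generic densities \cite{BY} are available. Dimension counts show that a few generic observations separate the members of an analytic family \cite{Son,WS}. They do not apply to prescribed statistics such as moments, and they do not control constants as $T$ grows.

A related question arises in optimal control, where the relaxations of \cite{LHPT} return moments of an occupation measure and the trajectory must be extracted from them. The methods of \cite{Cl,La} do so approximately or from the infinite moment sequence. Exact recovery from finitely many moments is known for atomic measures (Prony's method), for certain domains with algebraic boundary \cite{LP}, and for families whose moments are polynomial in the parameters \cite{BS}. Trajectories of polynomial vector fields are usually transcendental and fall outside these classes. The closest results concern piecewise solutions of \emph{linear} differential equations on an interval \cite{Ki,Ba,BB}. There the number of moments is bounded in terms of degrees and the number of pieces if some jump occurs at a regular point of the equation, but not in general.

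This manuscript establishes the following results.
\begin{itemize}
\item Among trajectories of polynomial vector fields of degree at most $d$, every trajectory with distinct endpoints is determined up to time reversal by its moments of order at most $10(4n^2d)^{n+1}$ (Theorem \ref{thm:moments}). The coefficients, the endpoints, and the duration are all unknown and unrestricted.
\item For each finite real analytic basis on a ball, one finite family of test functions makes \eqref{eq:liouville} equivalent to the differential equation on all trajectories with distinct endpoints. For bounded parameters and an exciting initial segment, the smallest singular value of the regression matrix lies between constant multiples of two powers of $|\gamma(T)-\gamma(0)|$, uniformly in $T$ (Theorem \ref{thm:conditioning}).
\item If in addition the endpoints are separated, recovery up to time reversal is Lipschitz stable uniformly in $T$, without knowledge of the endpoints (Theorem \ref{thm:blind}). For polynomial systems in this class, the minimax rate from $m$ unordered samples with known Gaussian noise and known $T$ is $\min\{1,T/\sqrt m\}$ (Theorem \ref{thm:minimax}). For general smooth curves under such noise, even estimation of the support has a logarithmic rate \cite{GPVW}.
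\item Finitely many moments detect every nonzero signed superposition of a bounded number of polynomial trajectories of bounded degree, if their union contains no closed analytic curve (Theorem \ref{thm:super}). This covers switched systems when time is included in the state.
\end{itemize}

The proofs rest on the operator identity $A_YQ+A_fB=0$, where $A_f$ and $A_Y$ are Liouville operators and $Q$ is a monic differential operator along the flow of $f$. With the test function $Qg$, the integrand for $Y$ becomes a total derivative. The whole interior of the trajectory then cancels, and the boundary term reveals $Y$ and its derivatives at an endpoint. The identity is a monic form of Ore's common multiple condition \cite{Ore}. It comes from an ascending chain generated by a derivation, a device studied in \cite{NY}. Reading boundary terms in a triangular order follows the one-dimensional argument of \cite{BB}.

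Sections \ref{sec:problem} and \ref{sec:prelim} fix the setting and collect the cited results. Section \ref{sec:test} constructs the test functions, and Section \ref{sec:id} applies them to parameter identification. Section \ref{sec:moments} bounds the order of the moments, Section \ref{sec:noise} treats noise, and Section \ref{sec:super} treats superpositions. Section \ref{sec:discussion} shows that the conditions on the endpoints and on the observed state cannot be dropped.

\section{Problem Formulation}\label{sec:problem}

Let $X\subset\R^n$ be a closed ball, and let $Y_1,\dots,Y_M$ be vector fields that are real analytic on a neighborhood of $X$. For $\theta\in\R^M$ put $f_\theta=\sum_i\theta_iY_i$. The Liouville operator of a vector field $f$ is $A_fg=\nabla g\cdot f$. A trajectory of $f$ is a solution $\gamma:[0,T]\to\R^n$ of $\dot x=f(x)$ with $T>0$. It is \emph{non-closed} if $\gamma(0)\ne\gamma(T)$. Its occupation measure is
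\[
\mu_\gamma(\psi)=\int_0^T\psi(\gamma(t))\,dt .
\]
Its moments are the numbers $\mu_\gamma(x^\alpha)$. Its occupation kernel $\Gamma_\gamma$ is the representative of $\mu_\gamma$ in a reproducing kernel Hilbert space (RKHS).

Let $\Psi=(g_1,\dots,g_S)^T$ be a vector of test functions, real analytic near $X$. A \emph{data functional} is any linear functional $\Lambda$ on the span of the functions $A_{Y_i}g_s$. It may be $\mu_\gamma$, or an estimate of $\mu_\gamma$ from corrupted data. Define the regression matrix and the residual by
\[
V_\Lambda=\big(\Lambda(A_{Y_i}g_s)\big)_{s,i}\in\R^{S\times M},\qquad
r_\Lambda(\theta,a,b)=|V_\Lambda\theta-\Psi(b)+\Psi(a)| .
\]
For $\Lambda=\mu_\gamma$ the matrix is written $V_\gamma$. If $\gamma$ is a trajectory of $f_\theta$ from $a$ to $b$, then \eqref{eq:liouville} says that the residual at $(\theta,a,b)$ is zero. Time reversal, $(\theta,a,b)\mapsto(-\theta,b,a)$, preserves both the occupation measure and the residual.

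\begin{definition}\label{def:exciting}
Let $0<\rho\le1$. The set of \emph{admissible models} is
\[
\mathcal A_\rho=\{(\theta,a,b)\in\R^M\times X\times X:\ \rho\le|\theta|\le1/\rho,\ |a-b|\ge\rho\}.
\]
A pair $(\theta,a)$ is \emph{$\rho$-exciting} if $\rho\le|\theta|\le1/\rho$, the solution $\gamma$ of $\dot x=f_\theta(x)$ with $\gamma(0)=a$ stays in $X$ for $0\le t\le1$, and
\[
\int_0^1|f_\eta(\gamma(t))|^2dt\ge\rho^2|\eta|^2\qquad\text{for all }\eta\in\R^M .
\]
\end{definition}

This quantifies the linear independence of the basis along the trajectory, without which no method can determine $\theta$. It concerns only the first unit of time and is a property of the system. No access to that segment is assumed.

In Sections \ref{sec:test}, \ref{sec:id}, and \ref{sec:noise}, the positive constants $c$ and $C$ may depend on the basis, $X$, $\Psi$, and $\rho$. They never depend on $T$ or $\Lambda$.

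\section{Preliminaries}\label{sec:prelim}

\subsection{Noetherian Rings and Multiplicities}

Let $\mathcal R$ denote either $\R[x]$ or the ring of germs of real analytic functions along $X$. Both rings are Noetherian, the second by Frisch's theorem \cite{Fr}. By the Hilbert basis theorem, so is $\mathcal R[\lambda]$ for any finite list of indeterminates $\lambda$. For a polynomial basis, $\mathcal R=\R[x]$ is always used.

Let $\cP_N$ be the space of polynomials of degree at most $N$, with the Euclidean norm $\|\cdot\|$ on coefficients.

\begin{lemma}[Binyamini {\cite[Corollary 1]{Bi}}]\label{lem:mult}
Let $f$ be a polynomial vector field on $\R^n$ of degree at most $d$ with $f(a)\neq0$, and let $p\in\cP_D$ with $D\ge n-1$. If $p$ does not vanish identically on the trajectory through $a$, then its order of vanishing at $a$ along that trajectory is at most $2^{n+1}(D+(n-1)(d-1))^n$.
\end{lemma}

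\subsection{Jets}

Fix $\kappa\ge0$ and put $\omega(x)=e^{-\kappa|x|^2}$. The functions $x^\alpha\omega$ are, up to scaling, the standard features of the exponential dot product kernel when $\kappa=0$ and of a Gaussian kernel when $\kappa>0$.

Given $k\ge1$, the polynomial $\chi_b(x)=|x-b|^{2k}$ has zero $k$-jet at $b$. Let $w$ be the product of $\omega$ and at most three factors $\chi_b$, with each $b\in X$ at distance at least $\delta$ from $a\in X$. For $q\in\cP_k$, let $p$ be the Taylor polynomial of degree $k$ of $q/w$ at $a$. Then
\begin{equation}\label{eq:jet}
wp\ \text{ has the $k$-jet of $q$ at $a$ and zero $k$-jet at each $b$},\qquad \|p\|\le C_\delta\|q\| .
\end{equation}
With a single factor, $C_\delta\le C\delta^{-3k}$.

For any two vectors $v,v'$ there is a vector $\xi$ with
\begin{equation}\label{eq:xi}
|\xi|\le2,\qquad|\xi\cdot v|\ge|v|,\qquad|\xi\cdot v'|\ge|v'| .
\end{equation}
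Indeed, take the sum or the difference of unit vectors along $v$ and $v'$.

\section{Liouville Operators and Endpoint Test Functions}\label{sec:test}

Let $f$ be a vector field and $P$ a linear differential operator. Put $P_0=P$ and $P_{j+1}=A_fP_j-P_jA_f$. Given functions $u_0,\dots,u_k$, which act by multiplication, define
\begin{equation}\label{eq:QB}
Q=\sum_{j=0}^k(-A_f)^j\circ u_j,\qquad
B=\sum_{0\le i<j\le k}P_i(-A_f)^{j-1-i}\circ u_j .
\end{equation}

\begin{lemma}\label{lem:ore}
The operators \eqref{eq:QB} satisfy
\begin{equation}\label{eq:identity}
PQ+A_fB=\sum_{j=0}^kP_j\circ u_j .
\end{equation}
If $f$ and $P$ have coefficients in $\mathcal R[\lambda]$, with derivatives taken in $x$ only, then there are $k\ge1$ and $u_j\in\mathcal R[\lambda]$ such that $u_k=1$ and $PQ+A_fB=0$.
\end{lemma}

\begin{proof}
Induction on $j$ gives $P_j=P(-A_f)^j+A_f\sum_{i<j}P_i(-A_f)^{j-1-i}$. Composing with $u_j$ and summing gives \eqref{eq:identity}.

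A commutator with $A_f$ does not raise the order, so every $P_j$ has order at most that of $P$. The operators of at most this order form a finitely generated right module over the Noetherian ring $\mathcal R[\lambda]$. The submodules generated by $P_0,\dots,P_j$ therefore stabilize. Hence $P_k=-\sum_{j<k}P_j\circ u_j$ for some $k\geq1$ and some $u_j$.
\end{proof}

Now let $P=A_Y$ for a vector field $Y$. Then $P_j=A_{Z_j}$, where
\[
Z_0=Y,\qquad Z_{j+1}=[f,Z_j]=(DZ_j)f-(Df)Z_j .
\]
Both $Q$ and $B$ have order at most $k$, and \eqref{eq:identity} reads
\begin{equation}\label{eq:identity2}
A_YQ+A_fB=A_Z+h,\qquad Z=\sum_ju_jZ_j,\qquad h=\sum_jA_{Z_j}u_j .
\end{equation}
When $Z=0$ and $h=0$, every trajectory of $f$ from $a$ to $b$ satisfies
\[
\int_0^T(A_YQg)(\gamma(t))\,dt=(Bg)(a)-(Bg)(b),
\]
whatever its length. The next lemma shows what the boundary term contains. Write $\|B\|_a$ for the supremum of $|(Bq)(a)|$ over $q\in\cP_k$ with $\|q\|\le1$.

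\begin{lemma}\label{lem:boundary}
Let $P=A_Y$, and suppose that $f(a)\ne0$ and $u_k(a)\ne0$. Then
\[
\max_{j<k}|Z_j(a)|\le C\|B\|_a .
\]
Here $C$ depends only on $n$ and $k$, on lower bounds for $|f(a)|$ and $|u_k(a)|$, and on upper bounds for $|a|$ and for the $k$-jets of $f$ and the $u_j$ at $a$.
\end{lemma}

\begin{proof}
Put $C_i=\sum_{j>i}(-A_f)^{j-1-i}\circ u_j$, so that
\[
(Bq)(a)=\sum_{i<k}Z_i(a)\cdot\nabla(C_iq)(a).
\]
The summand with index $i$ has order at most $k-i$. Fix $i$ and take $q=(\xi\cdot(x-a))^{k-i}$ with $|\xi|\le2$. The summands with larger index vanish. A summand with index $l<i$ is $O(|Z_l(a)|)$. The summand with index $i$ equals
\[
(k-i)!\,u_k(a)\,(\xi\cdot Z_i(a))\,(-\xi\cdot f(a))^{k-1-i}.
\]
Choosing $\xi$ by \eqref{eq:xi} gives $|Z_i(a)|\le C(\|B\|_a+\sum_{l<i}|Z_l(a)|)$. The claim follows by induction on $i$.
\end{proof}

Apply Lemma \ref{lem:ore} once, with $\lambda=(\theta,\eta)$, $f=f_\theta$, and $P=A_{f_\eta}$. This gives an integer $k$ and operators $Q_{\theta,\eta}$ and $B_{\theta,\eta}$, polynomial in $(\theta,\eta)$, such that
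\begin{equation}\label{eq:universal}
A_{f_\eta}Q_{\theta,\eta}+A_{f_\theta}B_{\theta,\eta}=0\qquad\text{for all }\theta,\eta\in\R^M .
\end{equation}

\begin{definition}
The space $\mathcal T$ of \emph{endpoint test functions} is the span of all $Q_{\theta,\eta}(\omega p)$ and $B_{\theta,\eta}(\omega p)$, where $\theta,\eta\in\R^M$ and $p\in\cP_{7k}$.
\end{definition}

The space $\mathcal T$ is finite dimensional because the dependence on $(\theta,\eta)$ is polynomial. For the basis of all monomial vector fields of degree at most $d$, it lies in $\omega\cP_{N'}$ for some $N'=N'(n,d)$. It then consists of combinations of finitely many of the usual kernel features.

For the fields $Z_j$ associated with $f=f_\theta$ and $Y=f_\eta$, put
\[
J(\theta,\eta,a)=\max_{j<k}|Z_j(a)| .
\]
Each $Z_j$ is linear in $\eta$, and $J(\theta,\theta,a)=|f_\theta(a)|$.

\begin{lemma}\label{lem:propagate}
If $|\theta|\le1/\rho$ and $\gamma$ is a trajectory of $f_\theta$ in $X$ starting at $a$, then
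\[
|f_\eta(\gamma(t))|\le Ce^{Ct}J(\theta,\eta,a).
\]
Consequently, if $(\theta,a)$ is $\rho$-exciting, then $J(\theta,\eta,a)\ge c|\eta|$ for all $\eta$, and $|f_\theta(a)|\ge c$.
\end{lemma}

\begin{proof}
By homogeneity, assume that $|\eta|=1$. Comparing \eqref{eq:identity2} with \eqref{eq:universal} gives $\sum_ju_jZ_j=0$. The functions $z_j=Z_j\circ\gamma$ therefore satisfy
\[
\dot z_j=z_{j+1}+Df_\theta(\gamma)z_j,\qquad z_k=-\sum_{j<k}u_j(\gamma)z_j .
\]
This is a closed linear system for $z_0,\dots,z_{k-1}$ with bounded coefficients, so Gr\"onwall's inequality gives the first claim. The second follows by using it for $t\le1$, and the third by taking $\eta=\theta$.
\end{proof}

\section{Parameter Identification via Finitely Many Test Functions}\label{sec:id}

From now on, the span of $g_1,\dots,g_S$ is assumed to contain $\mathcal T$. Let $(\theta,\eta)$ range over a bounded set, and let $\phi$ be $Q_{\theta,\eta}(\omega p)$ or $B_{\theta,\eta}(\omega p)$ with $p\in\cP_{7k}$. Then $\phi$ is a combination of the $g_s$ with coefficients $O(\|p\|)$. Hence, for every $\Lambda$ and all $\theta',a',b'$,
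\begin{equation}\label{eq:test}
\begin{aligned}
|\Lambda(A_{f_{\theta'}}\phi)|&\le C\|p\|\,|V_\Lambda\theta'|,\\
|\Lambda(A_{f_{\theta'}}\phi)-\phi(b')+\phi(a')|&\le C\|p\|\,r_\Lambda(\theta',a',b').
\end{aligned}
\end{equation}

\subsection{Known Endpoints}

\begin{proposition}\label{prop:core}
Let $|\theta|\le1/\rho$, and let $a\ne b$ be points of $X$ with $|f_\theta(a)|\ge\rho$. For every data functional $\Lambda$ and every $\eta\in\R^M$,
\[
J(\theta,\eta,a)\le C|a-b|^{-3k}\big(|V_\Lambda\eta|+|\eta|\,r_\Lambda(\theta,a,b)\big).
\]
\end{proposition}

\begin{proof}
Assume that $|\eta|=1$, and drop the subscripts on $Q$ and $B$. Given $q\in\cP_k$ with $\|q\|\le1$, choose $g=\omega\chi_bp$ by \eqref{eq:jet}. Then $(Bg)(a)=(Bq)(a)$ and $(Bg)(b)=0$. By \eqref{eq:universal},
\[
(Bq)(a)=\big[\Lambda(A_{f_\theta}Bg)-(Bg)(b)+(Bg)(a)\big]+\Lambda(A_{f_\eta}Qg).
\]
The inequalities \eqref{eq:test} bound the two terms on the right. Lemma \ref{lem:boundary} completes the proof.
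\end{proof}

\begin{theorem}\label{thm:conditioning}
Let $\gamma:[0,T]\to X$ be a non-closed trajectory of $f_\theta$ from $a$ to $b$.
\begin{enumerate}
\item $V_\gamma\eta=0$ if and only if $f_\eta$ vanishes identically on $\gamma$. Equivalently, $V_\gamma\theta'=\Psi(b)-\Psi(a)$ if and only if $\gamma$ is a trajectory of $f_{\theta'}$.
\item If $(\theta,a)$ is $\rho$-exciting, then
\[
c\,|a-b|^{3k}\le\min_{|\eta|=1}|V_\gamma\eta|\le C\,|a-b|,
\]
with $c$ and $C$ independent of $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
The residual at $(\theta,a,b)$ is zero, and $f_\theta(a)\ne0$ because $\gamma$ is not constant. If $V_\gamma\eta=0$, then Proposition \ref{prop:core}, with $\rho$ small enough, gives $J(\theta,\eta,a)=0$. Lemma \ref{lem:propagate} then gives $f_\eta\circ\gamma=0$. The converse is immediate.

The same two results give the lower bound in the second part. The upper bound follows from $V_\gamma\theta=\Psi(b)-\Psi(a)$ and $|\theta|\ge\rho$.
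\end{proof}

For streaming data, suppose that the basis is linearly independent along the trajectory. By analyticity it is independent along every initial segment. The matrix accumulated up to time $t$ therefore has full column rank exactly when $\gamma(t)\ne\gamma(0)$. For these test functions, this settles the rank hypothesis of \cite[Section 9]{RRKJ}.

The bound also passes to the Gram matrix of \cite[Section 6]{RRKJ}. Let $H$ be an RKHS of continuously differentiable functions that contains the $g_s$. In that setting $A_Y^*\Gamma_\gamma$ represents the functional $g\mapsto\mu_\gamma(A_Yg)$, so
\[
|(V_\gamma\eta)_s|\le\|g_s\|_H\,\|A_{f_\eta}^*\Gamma_\gamma\|_H .
\]
If $(\theta,a)$ is $\rho$-exciting, the matrix $(\langle A_{Y_i}^*\Gamma_\gamma,A_{Y_j}^*\Gamma_\gamma\rangle_H)_{i,j}$ thus has smallest eigenvalue at least $c_H|a-b|^{6k}$, for every $T$.

\subsection{Unknown Endpoints}

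When the time order is lost, so are the endpoints. The next theorem shows that no data, however they were produced, can nearly fit an exciting model and also a substantially different admissible one.

\begin{theorem}\label{thm:blind}
Let $(\theta,a,b)$ and $(\theta',a',b')$ belong to $\mathcal A_\rho$, and let $(\theta,a)$ be $\rho$-exciting. For every data functional $\Lambda$,
\[
\min\big\{|\theta'-\theta|+|a'-a|,\ |\theta'+\theta|+|b'-a|\big\}\le C\big(r_\Lambda(\theta,a,b)+r_\Lambda(\theta',a',b')\big).
\]
\end{theorem}

\begin{proof}
Let $\varepsilon$ be the sum of the two residuals. Write $f=f_\theta$ and $f'=f_{\theta'}$. A number $\delta\in(0,\rho/2]$, independent of the models and of $\Lambda$, is fixed below.

Suppose first that $a'$ and $b'$ are both farther than $\delta$ from $a$. Take $Q=Q_{\theta,\theta'}$ and $B=B_{\theta,\theta'}$. Given $q\in\cP_k$ with $\|q\|\le1$, choose $g=\omega\chi_b\chi_{a'}\chi_{b'}p$ by \eqref{eq:jet}. By \eqref{eq:universal} and \eqref{eq:test},
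\[
0=\Lambda(A_{f'}Qg)+\Lambda(A_fBg)=-(Bq)(a)+O_\delta(\varepsilon).
\]
Lemmas \ref{lem:boundary} and \ref{lem:propagate} give $c\rho\le J(\theta,\theta',a)\le C_\delta\varepsilon$. Thus $\varepsilon$ is bounded below, and the claim holds because its left side is bounded.

In the remaining case, reverse the second model if necessary so that $|a'-a|\le\delta$. Then $|b'-a|\ge\rho/2$. Put $\eta=\theta'-\theta$, $Q=Q_{\theta,\eta}$, and $B=B_{\theta,\eta}$. The identity \eqref{eq:universal} becomes $A_{f'}Q=A_f(Q-B)$. Let $w=\omega\chi_b\chi_{b'}$, which is bounded below at $a$ independently of $\delta$. Apply the identity to $g=wp$ with $p\in\cP_{k+1}$. By \eqref{eq:test},
\begin{equation}\label{eq:local}
|(Qg)(a')-(Qg)(a)+(Bg)(a)|\le C\varepsilon\|p\| .
\end{equation}

Take $p=(\xi\cdot(x-a))^{k+1}$ with $|\xi|\le2$. Then $(Bg)(a)=0$ and
\[
\nabla(Qg)(a)=(k+1)!\,w(a)\,(-\xi\cdot f(a))^k\,\xi .
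\]
Choose $\xi$ by \eqref{eq:xi} for the vectors $a'-a$ and $f(a)$. Taylor's formula and \eqref{eq:local} give
\[
|a'-a|\le C_0(\varepsilon+|a'-a|^2),
\]
where $C_0$ does not depend on $\delta$. Fix $\delta=\min\{\rho/2,1/(2C_0)\}$. Then $|a'-a|\le2C_0\varepsilon$.

With this bound, \eqref{eq:local} gives $|(Bg)(a)|\le C\varepsilon\|p\|$ for all $p\in\cP_k$. Hence $\|B\|_a\le C\varepsilon$ by \eqref{eq:jet}. Lemmas \ref{lem:boundary} and \ref{lem:propagate} yield $|\eta|\le C\varepsilon$.
\end{proof}

\section{Recovery of Trajectories from Moments}\label{sec:moments}

The chain argument in Lemma \ref{lem:ore} does not by itself bound $k$. For exact data it is enough to have a relation among the $Z_j$ along the trajectory, and such a relation can be found with explicit degrees. The positivity of $\mu_\gamma$ then removes the term $h$ in \eqref{eq:identity2}.

In this section $d\ge1$, and trajectories are not confined to $X$. Put
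\[
N_0=9(4n^2d)^{n+1},\qquad N(n,d)=10(4n^2d)^{n+1}.
\]

\begin{proposition}\label{prop:explicit}
Let $f$ and $Y$ be polynomial vector fields of degree at most $d$, and let $\gamma$ be a non-closed trajectory of $f$ from $a$ to $b$. Suppose that there are points $a'$ and $b'$, both different from $a$, such that
\[
\mu_\gamma(A_Yg)=g(b')-g(a')\qquad\text{for all }g\in\cP_{N_0}.
\]
Then $Y$ vanishes identically on $\gamma$. In particular, this holds if $\mu_\gamma(A_Yg)=0$ for all $g\in\cP_{N_0}$.
\end{proposition}

\begin{proof}
The last statement is the case $a'=b'=b$. Suppose that $Y\circ\gamma\not\equiv0$, and note that $\deg Z_j\le(j+1)d$.

Let $\Phi$ solve $\dot\Phi=Df(\gamma)\Phi$ with $\Phi(0)=I$, and put $v=\Phi^{-1}Y(\gamma)$. Then $v^{(j)}=\Phi^{-1}Z_j(\gamma)$. The values of $v$ span a subspace $E$ of some dimension $e\ge1$, and all derivatives of $v$ take values in $E$. Since $v$ is analytic, its Wronskian $v\wedge\dots\wedge v^{(e-1)}$ is not identically zero. Thus some $e\times e$ minor of $(Z_0,\dots,Z_{e-1})$ is not identically zero on $\gamma$.

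This minor has degree at most $n(n+1)d/2$. By Lemma \ref{lem:mult}, it vanishes at $t=0$ to order at most $2(4n^2d)^n$. The same is then true of the Wronskian. Put
\[
k=n+2(4n^2d)^n .
\]
Expanding the first nonzero derivative of the Wronskian by the Leibniz rule produces indices $j_1,\dots,j_e<k$ such that $Z_{j_1}(a),\dots,Z_{j_e}(a)$ are linearly independent.

Let $u_k$ be an $e\times e$ minor of $(Z_{j_1},\dots,Z_{j_e})$ with $u_k(a)\ne0$. Let $-u_{j_l}$ be the same minor with $Z_{j_l}$ replaced by $Z_k$, and set the other $u_j$ to zero. All the vectors $Z_j(\gamma(t))$ lie in the $e$-dimensional space $\Phi(t)E$. By Cramer's rule, $Z=\sum_ju_jZ_j$ vanishes at $\gamma(t)$ for small $t$. By analyticity it vanishes on all of $\gamma$.

Form $Q$, $B$, and $h$ from these $u_j$, and put $D=(n+1)(k+1)d$. Since $\deg u_j\le n(k+1)d$, the polynomial $h$ has degree at most $D$, and $Q$ raises degrees by at most $D$. Also,
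\[
2D+8k\le12nd(k+1)\le36nd\,(4n^2d)^n\le N_0 .
\]
Integrating \eqref{eq:identity2} along $\gamma$ therefore gives
\begin{equation}\label{eq:h}
\mu_\gamma(hg)=(Qg)(b')-(Qg)(a')+(Bg)(b)-(Bg)(a)\qquad\text{for all }g\in\cP_{D+8k}.
\end{equation}

For $g=h\chi_a\chi_b\chi_{a'}\chi_{b'}$ the right side is zero. The integrand on the left is nonnegative, and $\gamma$ meets the four points at only finitely many times. Hence $h$ vanishes on $\gamma$.

The left side of \eqref{eq:h} is now zero for every $g$. Taking $g=\chi_b\chi_{a'}\chi_{b'}p$ with $p\in\cP_k$ gives $\|B\|_a=0$. By Lemma \ref{lem:boundary}, $Z_{j_1}(a)=0$, which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:moments}
Let $\gamma:[0,T]\to\R^n$ and $\gamma':[0,T']\to\R^n$ be trajectories of polynomial vector fields $f$ and $f'$ of degree at most $d$, and let $\gamma$ be non-closed. If
\[
\int_0^T\gamma(t)^\alpha\,dt=\int_0^{T'}\gamma'(t)^\alpha\,dt\qquad\text{for all }|\alpha|\le N(n,d),
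\]
then $T'=T$, and either $\gamma'=\gamma$ or $\gamma'=\gamma(T-\cdot)$. Accordingly, $f'=f$ or $f'=-f$ on the trajectory.
\end{theorem}

\begin{proof}
The moment of order zero gives $T'=T$. Let $\gamma$ run from $a$ to $b$, and let $\gamma'$ run from $a'$ to $b'$. Since $N(n,d)\ge N_0+d$,
\[
\mu_\gamma(A_{f'}g)=\mu_{\gamma'}(A_{f'}g)=g(b')-g(a')\qquad\text{for all }g\in\cP_{N_0}.
\]

Suppose that $a\notin\{a',b'\}$. Then $f'$ vanishes on $\gamma$ by Proposition \ref{prop:explicit}. Hence $\mu_{\gamma'}(|f'|^2)=\mu_\gamma(|f'|^2)=0$, so $\gamma'\equiv a'$. It follows that $\mu_\gamma(|x-a'|^2)=0$, which is impossible because $\gamma$ is not constant.

Thus $a\in\{a',b'\}$. The same argument for the reversal of $\gamma$ gives $b\in\{a',b'\}$. After reversing $\gamma'$ if necessary, $a'=a$ and $b'=b$. Then $\mu_\gamma(A_{f'-f}g)=0$ for all $g\in\cP_{N_0}$, so $f'=f$ on $\gamma$ by Proposition \ref{prop:explicit}. Both curves solve $\dot x=f'(x)$ from $a$, and so they coincide.
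\end{proof}

The bound $N(n,d)$ covers every horizon. If only the rank is of interest and finitely many horizons may be excluded, a much lower degree suffices. The following statement does not use $\mathcal T$.

\begin{proposition}\label{prop:typical}
Let $\gamma:[0,T_*]\to X$ be a nonconstant trajectory of $f_\theta$ along which $Y_1,\dots,Y_M$ are linearly independent over $\R$. If the test functions span $\cP_M$, then $V_{\gamma|_{[0,T]}}$ has full column rank for all but finitely many $T\in(0,T_*]$.
\end{proposition}

\begin{proof}
The minors are analytic in $T$ on a neighborhood of $[0,T_*]$. If the claim fails, then on some interval there is an analytic null vector $\eta(T)\ne0$.

For $\zeta\in\R^M$, let $L_T(\zeta)$ be the functional $g\mapsto\int_0^TA_{f_\zeta}g(\gamma(t))\,dt$ on $\cP_M$. Differentiating $L_T(\eta(T))=0$ repeatedly shows that $L_T(\eta^{(j)}(T))$ is a combination of the derivatives of $g$ at $\gamma(T)$ of order at most $j$, with coefficients analytic in $T$. By the Wronskian criterion, on a subinterval some fixed $\eta_0\ne0$ is an analytic combination of $\eta,\dots,\eta^{(M-1)}$. Hence $L_T(\eta_0)$ is such a combination of derivatives, of some order $j\le M-1$.

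Because $\dot\gamma\ne0$, its derivative in $T$ has order exactly $j+1$ on a subinterval, unless $L_T(\eta_0)\equiv0$. That derivative is $g\mapsto A_{f_{\eta_0}}g(\gamma(T))$, which has order at most one. Thus $L_T(\eta_0)$ is a multiple of evaluation at $\gamma(T)$, and it is zero because it annihilates constants. It follows that $f_{\eta_0}\circ\gamma=0$, contrary to the hypothesis.
\end{proof}

\section{Impact of Noise on the Parameters}\label{sec:noise}

\subsection{Measurement and Process Noise}

The process noise estimate of \cite[Section 8.2]{RRKJ} compares two solutions over $[0,T]$ and grows exponentially with $T$. The results of Section \ref{sec:id} need only a bound on the residual, so no such factor appears.

\begin{corollary}\label{cor:noise}
Let $(\theta,a,b)\in\mathcal A_\rho$, with $(\theta,a)$ $\rho$-exciting. Let $x:[0,T]\to X$ be an absolutely continuous solution of $\dot x=f_\theta(x)+w(t)$ from $a$ to $b$, and let $y=x+e$ be a measurable record with values in $X$. Put
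\[
\Lambda(\psi)=\int_0^T\psi(y(t))\,dt,\qquad\varepsilon=\int_0^T(|w(t)|+|e(t)|)\,dt .
\]
\begin{enumerate}
\item Every minimizer $(\hat\theta,\hat a,\hat b)$ of $r_\Lambda$ over $\mathcal A_\rho$ satisfies $|\hat\theta-\theta|+|\hat a-a|\le C\varepsilon$, possibly after time reversal.
\item Let $\varepsilon'=\varepsilon+|e(0)|+|e(T)|$. If $\varepsilon'\le c$, then every least squares solution $\hat\theta\in\R^M$ of $V_\Lambda\hat\theta=\Psi(y(T))-\Psi(y(0))$ satisfies $|\hat\theta-\theta|\le C\varepsilon'$.
\end{enumerate}
\end{corollary}

\begin{proof}
By the chain rule,
\[
\Lambda(A_{f_\theta}g_s)-g_s(b)+g_s(a)=\int_0^T\big(A_{f_\theta}g_s(y)-A_{f_\theta}g_s(x)-\nabla g_s(x)\cdot w\big)\,dt .
\]
Hence $r_\Lambda(\theta,a,b)\le C\varepsilon$. The residual of a minimizer is no larger, so Theorem \ref{thm:blind} gives the first claim.

For the second, put $\eta=\hat\theta-\theta$. The least squares property gives $|V_\Lambda\eta|\le C\varepsilon'$. Proposition \ref{prop:core} and Lemma \ref{lem:propagate} give $|\eta|\le C(\varepsilon'+|\eta|\varepsilon)$, and the last term is absorbed when $\varepsilon'$ is small.
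\end{proof}

\subsection{Unordered Samples}

Let the basis consist of all monomial vector fields of degree at most $d$, where $d\ge1$. For $T\ge1$, let $\mathcal C_{\rho,T}$ be the set of $\rho$-exciting pairs $(\theta,a)$ whose trajectory $\gamma$ stays in $X$ on $[0,T]$ and satisfies $|\gamma(T)-a|\ge\rho$. The observations are
\[
y_i=\gamma(t_i)+\sigma\zeta_i,\qquad i=1,\dots,m .
\]
The $t_i$ are uniform on $[0,T]$, the $\zeta_i$ are standard Gaussian vectors, and all of these are independent. The numbers $T$ and $\sigma>0$ are known. The times $t_i$, their order, and the endpoints are not observed. Define the minimax risk
\[
\mathfrak R(m,T)=\inf_{\hat\theta}\ \sup_{(\theta,a)\in\mathcal C_{\rho,T}}\mathbb E\min\{|\hat\theta-\theta|,|\hat\theta+\theta|\}.
\]

\begin{theorem}\label{thm:minimax}
There is an exponent $N_1=N_1(n,d)$ such that, for all $m\geq1$ and $T\ge1$,
\[
\mathfrak R(m,T)\le C\min\Big\{1,\ (1+\sigma)^{N_1}\frac{T}{\sqrt m}\Big\}.
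\]
If $\rho$ is below a threshold depending only on $n$, $d$, and $X$, then also
\[
\mathfrak R(m,T)\ge c_\sigma\min\Big\{1,\ \frac{T}{\sqrt m}\Big\},
\]
where $c_\sigma>0$ does not depend on $m$ or $T$.
\end{theorem}

\begin{proof}
Take $\omega=1$, and use the monomials of degree at most $N'$ as test functions. The functions $A_{Y_i}g_s$ then have degree at most $N_1=N'+d$. Remove the noise by the usual Hermite correction (see \cite{WY}):
\[
\Lambda(\psi)=\frac Tm\sum_{i=1}^m\big(e^{-\sigma^2\Delta/2}\psi\big)(y_i),\qquad\psi\in\cP_{N_1}.
\]
Here $\Delta$ is the Laplacian, and the exponential series terminates. For a polynomial $\phi$ one has $\mathbb E\,\phi(x+\sigma\zeta)=(e^{\sigma^2\Delta/2}\phi)(x)$. Thus $\Lambda(\psi)$ has mean $\mu_\gamma(\psi)$ and variance at most $CT^2(1+\sigma)^{2N_1}\|\psi\|^2/m$. It follows that
\[
\mathbb E\,r_\Lambda(\theta,a,\gamma(T))\le C(1+\sigma)^{N_1}T/\sqrt m .
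\]
Let the estimator be a measurably chosen minimizer of $r_\Lambda$ over the compact set $\mathcal A_\rho$. Theorem \ref{thm:blind} and the boundedness of the loss give the upper bound.

For the lower bound, let $x_*$ be the center of $X$. Choose $a\in X$ such that no coordinate of $a-x_*$ is zero. Let $G$ be a diagonal matrix whose entries are at least one and are rationally independent. For $\lambda\in[1,2]$, the field $-\lambda G(x-x_*)$ has parameter $\lambda\theta_1$, for a fixed $\theta_1\ne0$, and trajectory
\[
\gamma_\lambda(t)=x_*+e^{-\lambda Gt}(a-x_*).
\]
Distinct monomials in $x-x_*$ restrict to distinct exponentials on $\gamma_\lambda$, so no nonzero polynomial vanishes on it. Also $|\gamma_\lambda(T)-a|\ge(1-e^{-1})|a-x_*|$. By compactness in $\lambda$, all these models lie in $\mathcal C_{\rho,T}$ for all $T\ge1$ once $\rho$ is small.

Let $\varphi$ be the density of $\sigma\zeta$. A sample has density $p_\lambda(y)=T^{-1}\int_0^T\varphi(y-\gamma_\lambda(t))\,dt$. The bound $|\partial_\lambda\gamma_\lambda(t)|\le Cte^{-t}$ is integrable in $t$. Hence, with constants now depending on $\sigma$,
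\[
|\partial_\lambda p_\lambda(y)|\le CT^{-1}e^{C|y|}\varphi(y),\qquad p_1(y)\ge ce^{-C|y|}\varphi(y).
\]
Therefore $\int(p_\lambda-p_1)^2/p_1\le C(\lambda-1)^2/T^2$. Take $\lambda-1=c'\min\{1,T/\sqrt m\}$ with $c'$ small. The Kullback--Leibler divergence between the two laws of the full sample is then at most $1/2$. Modulo sign, the two parameters are at distance $(\lambda-1)|\theta_1|$. Le Cam's two-point bound \cite[Chapter 2]{Ts} completes the proof.
\end{proof}

The lower bound comes from a linear sink. In its dependence on $m$ and $T$, no system in $\mathcal C_{\rho,T}$ is harder to identify than that, including the chaotic ones.

\section{Pooled and Switched Trajectories}\label{sec:super}

Data from several trajectories, possibly of different systems, may be pooled without labels. The difference of two such data sets is a signed sum of occupation measures. A \emph{closed analytic curve} is the image of a real analytic immersion of the circle.

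\begin{theorem}\label{thm:super}
For all $n,d,\ell\ge1$ there is an integer $N_2(n,d,\ell)$ with the following property. Let $\gamma_1,\dots,\gamma_\ell$ be trajectories of polynomial vector fields $f_1,\dots,f_\ell$ on $\R^n$ of degree at most $d$, and suppose that their union contains no closed analytic curve. Let
\[
\nu=\sum_jq_j\,\mu_{\gamma_j},\qquad q_j\in\cP_d .
\]
If $\nu$ annihilates $\cP_{N_2}$, then $\nu=0$.
\end{theorem}

\begin{proof}
\emph{Step 1: a point where the density jumps.} Let $\mathcal B$ be the set of germs of one-dimensional real analytic submanifolds of $\R^n$. Each such submanifold gives a chart on $\mathcal B$, by sending a point to the germ at that point. By the identity theorem, $\mathcal B$ is a Hausdorff analytic manifold of dimension one. It is immersed in $\R^n$ by the base point map.

Every nonconstant $\gamma_j$ lifts to $\mathcal B$. The nonatomic part of $\nu$ is the image of $u\,ds$, where $ds$ is arc length and $u(\beta)$ is the sum of $(q_j/|f_j|)(\gamma_j(t))$ over the pairs $(j,t)$ that lift to $\beta$. The function $u$ has compact support and is analytic away from the lifted endpoints. At a lifted endpoint it has an analytic continuation from each side. Call the point a \emph{break} if these two continuations differ.

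On a component of $\mathcal B$ without breaks, $u$ agrees outside a finite set with an analytic function. If this function is nonzero, the lifts cover the component. The component is then a circle, which the hypothesis excludes. The trajectories in components without breaks thus contribute nothing to $\nu$ and can be deleted.

If no nonconstant trajectory remains, then $\nu$ has at most $\ell$ atoms, and $\nu=0$ provided that $N_2\ge2\ell$. Suppose, for a contradiction, that one remains.

\emph{Step 2: grouping the trajectories.} Consider the list of polynomials $f_i\cdot f_j$ and $|f_i\wedge f_j|^2$. Among the components that carry a remaining trajectory, choose a component $\mathcal K$ on which the fewest members of the list vanish identically. Let $W$ be the product of the members that do not vanish identically on $\mathcal K$. Let $\beta\in\mathcal K$ be a break, with base point $a$. Let $f$ be the field of a trajectory whose lift passes through $\beta$, so that $f(a)\ne0$.

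Call a nonconstant $\gamma_j$ \emph{active} if $W$ is not identically zero on it. The other nonconstant trajectories do not contribute to $W\nu$. By the minimality of $\mathcal K$, exactly the same members of the list vanish on an active trajectory as on $\mathcal K$. Call an active $\gamma_j$ \emph{parallel} if $f\wedge f_j$ vanishes on $\mathcal K$, and hence on $\gamma_j$. Call it \emph{transversal} otherwise.

For parallel $\gamma_j$, one has $(f\cdot f_j)^2=|f|^2|f_j|^2\not\equiv0$ on $\mathcal K$. Hence $f\cdot f_j$ is a factor of $W$. On $U=\{f\ne0\}$ define
\[
(h_j,\nu_j,p_j)=
\begin{cases}
\big(f_j,\ \mu_{\gamma_j},\ Wq_j\big)&\text{if $\gamma_j$ is transversal},\\[3pt]
\Big(f,\ \dfrac{f\cdot f_j}{|f|^2}\,\mu_{\gamma_j},\ \dfrac{|f|^2Wq_j}{f\cdot f_j}\Big)&\text{if $\gamma_j$ is parallel}.
\end{cases}
\]
In both cases $p_j$ is a polynomial of bounded degree, and $Wq_j\mu_{\gamma_j}=p_j\nu_j$ on $U$. Moreover, for $g\in C_c^\infty(U)$, the number $\nu_j(A_{h_j}g)$ is the difference of the values of $g$ at the endpoints of $\gamma_j$.

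\emph{Step 3: a common test operator.} Number the active trajectories $1,\dots,s$, with the transversal ones first. Apply Lemma \ref{lem:ore} successively, with the field $h_j$ and with $P=p_jQ_1\cdots Q_{j-1}$. This gives operators $Q_j$, monic of order $k_j$ along $h_j$, such that
\begin{equation}\label{eq:common}
p_jQ_1\cdots Q_j=-A_{h_j}B_j .
\end{equation}
The coefficients of all the $p_j$ and $h_j$ serve as the indeterminates $\lambda$. The order $k$ of $Q=Q_1\cdots Q_s$ and the degrees of its coefficients are therefore bounded in terms of $n$, $d$, and $\ell$. Write $Q=Q'Q''$, where $Q'$ is the product of the transversal factors.

Let $F$ be the set of all endpoints, including the constant trajectories. The distribution $E(g)=\nu(WQg)$ has compact support and order at most $k$. By \eqref{eq:common} it is supported in $\{f=0\}\cup F$, and $a$ is an isolated point of this set. Consider the polynomials
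\[
g=p\,|f|^{2k}\prod_{z\in F\setminus\{a\}}|x-z|^{2k},\qquad p\in\cP_k .
\]
They realize every $k$-jet at $a$ and have zero $k$-jet on the rest of the support. A compactly supported distribution of order $k$ annihilates any function whose $k$-jet vanishes on its support \cite[Theorem 2.3.3]{Ho}. So only the part of $E$ at $a$ contributes to $E(g)$.

The degree of $WQg$ is bounded in terms of $n$, $d$, and $\ell$. Let $N_2\ge2\ell$ exceed this bound. Then $E(g)=0$ for all these $g$, and hence $E=0$ near $a$.

\emph{Step 4: the jump cannot disappear.} Choose analytic coordinates $(t,z)\in\R\times\R^{n-1}$ on a small box centered at $a$, with $A_f=\partial_t$. Then $\beta$ is the germ of $\{z=0\}$. A parallel trajectory through $a$ has germ $\beta$ there. Conversely, every trajectory whose lift passes through $\beta$ is parallel.

In the box, the parallel part of $W\nu$ is therefore carried by $\{z=0\}$. It has analytic densities $v_-$ for $t<0$ and $v_+$ for $t>0$, and both extend analytically across $t=0$. Since $\beta$ is a break and $W\not\equiv0$ on $\mathcal K$, the difference $v=v_+-v_-$ is not identically zero.

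By \eqref{eq:common}, the transversal terms and the atoms of $W\nu$, composed with $Q'$, give a distribution $\tau$ in the box supported at $a$. Hence, for test functions in the box,
\[
0=E(g)=\int v_-(t)\,(Qg)(t,0)\,dt+E_1(Q''g),
\]
where
\[
E_1(\phi)=\int_{t>0}v(t)\,(Q'\phi)(t,0)\,dt+\tau(\phi).
\]
After integration by parts, the first integral takes the form $\sum_\alpha\int c_\alpha(t)\,\partial_z^\alpha g(t,0)\,dt$ with analytic $c_\alpha$. Since $E_1$ is supported in $\{t\ge0\}$, the $c_\alpha$ vanish for $t<0$, and so they vanish identically. Thus $E_1(Q''g)=0$ for every test function $g$.

Up to sign, $Q''$ is a monic linear ordinary differential operator in $t$. Given a test function $\phi$, solve $Q''g=\phi$ with $g=0$ near the right end of the box, and then cut $g$ off inside $\{t<0\}$. This shows that $E_1(\phi)=0$.

Finally, let $k'$ be the order of $Q'$. Take $\phi=\psi(t)(\xi\cdot z)^{k'}$ near $\{z=0\}$, with $\psi$ supported in $\{t>0\}$. Only the principal symbol of $Q'$ contributes to $E_1(\phi)$. As $\psi$ is arbitrary,
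\[
v(t)\prod_{\gamma_j\text{ transversal}}\big(\xi\cdot f_j^z(t,0)\big)^{k_j}=0\qquad\text{for all small }t>0\text{ and all }\xi,
\]
where $f_j^z$ is the $z$-component of $f_j$. For a suitable $\xi$, every factor is an analytic function of $t$ that is not identically zero. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor:switched}
Let $x,\tilde x:[0,T]\to\R^n$ each consist of at most $\ell$ pieces. Suppose that each piece solves, on a closed interval, an equation $\dot x=f(t,x)$ with $f$ polynomial of degree at most $d$. The equations, the switching times, and the jumps at those times are arbitrary. If
\[
\int_0^Tt^ix(t)^\alpha\,dt=\int_0^Tt^i\tilde x(t)^\alpha\,dt\qquad\text{whenever }i+|\alpha|\le N_2(n+1,d,2\ell),
\]
then $x=\tilde x$ outside the switching times.
\end{corollary}

\begin{proof}
The graphs of the pieces are trajectories of polynomial fields on $\R^{n+1}$ with $\dot t=1$. Suppose that their union contains a closed analytic curve. At a point where $t$ is maximal, this curve shares its germ with one of the graphs, by the identity theorem. This is impossible, because $t$ has no critical point along a graph. By Theorem \ref{thm:super}, the graphs of $x$ and $\tilde x$ have the same occupation measure.
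\end{proof}

\section{Discussion}\label{sec:discussion}

Two of the hypotheses are already needed for linear systems.

\begin{example}[Closed trajectories]
On $\mathbb C^2=\R^4$, consider the trajectories $\gamma_j(t)=(e^{it},e^{ijt})$, $0\le t\le2\pi$. Let $j>N$. A monomial $z_1^p\bar z_1^{p'}z_2^q\bar z_2^{q'}$ of degree at most $N$ integrates to $2\pi$ if $p=p'$ and $q=q'$, and to zero otherwise. The moments of order at most $N$ are thus the same for all $j>N$. Hence Theorem \ref{thm:moments} fails for closed trajectories, and Theorem \ref{thm:super} fails if closed curves are allowed.
\end{example}

\begin{example}[Hidden coordinates]
Restrict the same trajectories to $[0,\pi]$ and observe only the real parts $(\cos t,\cos jt)$. The endpoints are distinct, even in the observed coordinates. By evenness, the observed moments are half of the corresponding moments over a full period. Up to order $N$ they are again the same for all $j>N$.
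\end{example}

The results have several limitations. The bound $N(n,d)$ is polynomial in $d$ for fixed $n$, but it is far too large for computation and is not claimed to be sharp. The stable results use the space $\mathcal T$. For a polynomial basis, $\mathcal T$ can be computed by testing module membership in Lemma \ref{lem:ore} with Gr\"obner bases, but no bound on its degree or on the stability constants is proved here. The uniform estimates apply to test families that span $\mathcal T$, and not to an arbitrary finite set of kernel centers. Stability concerns the parameters and the initial point, so a long chaotic path need not be recovered stably.

When the time order is available, the conditioning can also be controlled by segmenting the trajectory, as in the experiments of \cite{RRKJ}. Theorem \ref{thm:conditioning} shows that segmenting is not needed to keep the smallest singular value away from zero when the endpoints are separated. In the settings of Theorems \ref{thm:moments} and \ref{thm:minimax}, it is not possible at all.

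\section{Conclusion}

For a finite real analytic basis, finitely many occupation kernel constraints are equivalent to the differential equation along every trajectory with distinct endpoints. Under bounded parameters, separated endpoints, and initial excitation, they are stable uniformly in the horizon. For polynomial systems of bounded degree, a bounded number of moments determines each non-closed trajectory up to time reversal. The smallest order of moments that does so remains to be determined.

\end{document}
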